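# Parallel Wavelet Tree Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the parallel complexity of a single range counting or range quantile query on a static sequence of $n$ symbols from an alphabet of size $\sigma\le n$, with $\Theta(\log n)$-bit words. On a multiary wavelet tree of height $h=\Theta(\log\sigma/\log\log n)\ge2$, we answer a counting query in $O(h)$ work and $O(\log h)$ depth using $O(n\log\sigma/\log h)$ additional bits. We answer a quantile query in $O(\log n/\log\log n)$ work and $O(\log\log n)$ depth using $O(n\log\log n)$ words. In both cases the work equals the optimal sequential time, and the depth is exponentially smaller. For $\sigma=n^{\Omega(1)}$ we prove that both depths are optimal among all structures of $n\log^{O(1)}n$ words. This holds even with concurrent writes and $2^{\log^{1-\epsilon}n}$ processors, for any constant $\epsilon>0$.

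## 1 Introduction

The *wavelet tree* of Grossi, Gupta and Vitter [13] stores a sequence in little more than its plain encoding and answers queries by walking from the root to a leaf. Besides rank and select, it supports two basic operations on subarrays. *Range counting* asks how many symbols of a subarray are below a threshold, which is orthogonal range counting in the plane. *Range quantile* asks for the symbol of a given rank in a subarray, for example its median. For large alphabets and near-linear space, both take $\Theta(\log n/\log\log n)$ sequential time [5, 6, 14, 16].

Shun [18] showed that the levels of a wavelet tree can be built simultaneously. For queries, that paper notes only that different queries can run side by side. A single query appears to be sequential, because the position it reads on one level is computed from what it read on the level above. A quantile query does not even know in advance which nodes it will visit.

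In this paper we show that both queries can be parallelized without increasing their asymptotic work. Our first algorithm follows a known path of length $h$ in $O(h)$ work and $O(\log h)$ depth. It adds an index to the multiary wavelet tree, and the index is a lower-order term whenever $h$ is unbounded. Our second algorithm answers quantile queries in $O(\log n/\log\log n)$ work and $O(\log\log n)$ depth, using $O(n\log\log n)$ words. It narrows an interval around the answer using approximate counts, while more accurate counts are computed concurrently. Both algorithms are deterministic and need only exclusive writes.

We then prove an unconditional lower bound, which allows concurrent writes and any encoding of the sequence in $n\log^{O(1)}n$ words. For $\sigma=n^{\Omega(1)}$ and $p\le2^{\log^{1-\epsilon}n}$ processors, the results together show that the optimal time for either query is
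$$\Theta\left(\frac{\log n}{p\log\log n}+\log\log n\right).$$
For counting with polylogarithmically many processors, the bounds match for every alphabet size. Finally, we show that a counting query needs only a constant number of rounds of memory accesses, each of polylogarithmic size.

## 2 Preliminaries

We use the work-depth model, in which *work* counts operations and *depth* counts parallel steps. Words have $w=\Theta(\log n)$ bits, logarithms are base 2, and $n$ is sufficiently large. The schedules of our algorithms depend only on $n$ and $\sigma$, so work $W$ and depth $D$ give time $O(W/p+D)$ on $p$ processors. All structures are static and can be built in polynomial time.

Let $S[0..n)$ be a sequence over $[0,\sigma)$, where $2\le\sigma\le n$. We consider three queries.

- $\mathsf{rank}_c(i)$ is the number of occurrences of $c$ in $S[0..i)$.
- $\mathsf{count}(i,j,c)$ is the number of symbols smaller than $c$ in $S[i..j)$.
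- $\mathsf{quantile}(i,j,k)$ is the symbol at index $k$, counting from 0, when $S[i..j)$ is sorted.

Let $\Delta=2^{\lfloor(\log\log n)/4\rfloor}$. Split each $\lceil\log\sigma\rceil$-bit symbol into $h$ digits of $\log\Delta$ bits, where the first digit may be shorter. Level $t$ of the *multiary wavelet tree*, for $0\le t<h$, has one entry for each position $x$. The entries are sorted by the *key* (first $t$ digits of $S[x]$, $x$), and each stores digit $t+1$ of $S[x]$. Entries that share their first $t$ digits form a *node*, and we store the offset at which each node begins. The leaves correspond to symbols.

Given a digit and a prefix of a node, one can count the entries of the prefix equal to that digit, or smaller than it, in constant time. The tree with this support occupies $n\lceil\log\sigma\rceil+o(n\log\sigma)$ bits [5, 10].

We use the following known tools.

**Prefix sums.** All prefixes of $m$ elements under a constant-time associative operation can be computed in $O(m)$ work and $O(\log m)$ depth [15].

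**Sequential predecessor search.** A set of $m$ keys of $b=O(w)$ bits can be stored in $O(m)$ words so that a predecessor is found in time $O(\log(2+(b-\log m)/\log w))$ [17]. Perfect hashing [11] lets us attach data to the keys.

**Parallel predecessor search.** With $O(\log n)$ words per key, a predecessor is found in $O(1)$ depth and $O(\log^{1/4}n)$ work. To see this, store all prefixes of all keys in a perfect hash table, as in the x-fast trie [21]. The longest stored prefix of the query determines the answer. Test $\lceil\log^{1/4}n\rceil$ evenly spaced prefix lengths at once, and let the unique processor at the last successful test write the new search interval. A constant number of repetitions suffices.

**Ball inheritance.** Suppose that $S$ is a permutation. Given a node of its binary wavelet tree and an index in that node, the corresponding symbol can be found in $O(\log\log n)$ time using $O(n\log\log n)$ words. It can also be found in $O(\log^\epsilon n)$ time using $O(n)$ words [8, 9]. Every node of the multiary tree is a node of the binary tree.

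## 3 Related Work

Bose et al. [5] give a succinct structure for range counting in $O(\log n/\log\log n)$ time. Gagie et al. [12] answer quantile queries with one descent of a binary wavelet tree, and Brodal et al. [6] reduce the time to $O(\log n/\log\log n)$ in linear space. The matching sequential lower bounds are due to Pătraşcu [16] and to Jørgensen and Larsen [14]. Access, rank and select alone have faster sequential solutions [3], so our focus is on counting and quantiles.

Parallel algorithms for wavelet trees have mainly addressed construction [18, 19]. For one search along a tree path, Tamassia and Vitter [20] obtain $O(\log n/\log p)$ time by cooperative fractional cascading. With polylogarithmically many processors, this only matches the sequential bounds above. Ceregini et al. [7] use approximate ranks to prefetch the lower levels of a wavelet tree, and then perform the exact traversal sequentially. Our first algorithm also starts from approximate positions. It makes them exact using Ladner and Fischer's method of composing finite-state maps [15].

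Our second algorithm uses the grid decomposition of rectangles of Alstrup et al. [1] and a form of the shallow cuttings of [14]. The recursion in [1] has $O(\log\log n)$ levels with independent branches, so low depth for counting is unsurprising if extra space and work are allowed. Our counting result achieves it with succinct space and optimal work. We are not aware of an earlier $o(\log n/\log\log n)$ depth bound for quantiles with near-linear space and polylogarithmic work.

The sequential lower bounds say nothing about depth once $p\ge\log n$. Our lower bound combines Pătraşcu's butterfly instances [16] with a count of communication patterns, as in Beame's bound for parallel addition [2]. It also uses a moment estimate similar to those for XOR random access codes [4]. Reading a count from a selection query follows the approach of [14].

## 4 Parallel Wavelet Tree Queries

### 4.1 Following a known path

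Fix a position $i$ and a symbol $c$. Let $v_0,\dots,v_h$ be the path from the root to $c$, and let $r_t$ be the number of entries of $v_t$ that come from $S[0..i)$. Then $r_0=i$, and $r_{t+1}$ is the number of occurrences of digit $t+1$ of $c$ among the first $r_t$ entries of $v_t$.

Our first algorithm, *pathWT*, computes every $r_t$. It also computes, for every $t$, the number of symbols of $S[0..i)$ below the alphabet range of $v_t$. For $t=h$ these two numbers are $\mathsf{rank}_c(i)$ and $\mathsf{count}(0,i,c)$. A general count is the difference of two such counts.

Assume $h\ge2$, and set
$$g=\lceil\log h\rceil,\qquad \lambda=\left\lfloor\frac{\log n}{4\log\Delta}\right\rfloor .$$
Levels $0,g,2g,\dots$ below $h$ are *checkpoints*. On each checkpoint except level 0, we put the key of every $\lambda$-th entry, starting with the first, into a sequential predecessor structure. The pseudo-code is in Figure 1.

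```
procedure pathWT(i, c)
1  parfor each checkpoint t
2      find a_t with a_t ≤ r_t ≤ a_t + λ                  (a_0 = i)
3  parfor each checkpoint t except the last
4      follow the λ entries starting at a_t down g levels
5      encode the map φ_t from offsets on level t to offsets on level t+g
6  compose the maps by a prefix sum, obtaining r_t at every checkpoint
7  parfor each checkpoint t
8      walk down up to g levels from r_t, recording positions and counts
9  add the counts by a prefix sum
```
*Figure 1: pathWT, parallel traversal of a known path.*

**Locating windows.** On Line 2, we search for the last sampled key smaller than (first $t$ digits of $c$, $i$). Let $a$ be its index in the level, or 0 if there is none. The number of keys of the level smaller than the query lies in $[a,a+\lambda]$. This number is $r_t$ plus the offset $o$ of $v_t$. We may therefore take $a_t=\max(a-o,0)$.

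**Following windows.** Consider the entries $a_t,\dots,a_t+\lambda-1$ of $v_t$, omitting any that lie beyond its end. Those that reach a given lower node of the path are consecutive in that node. We maintain their starting index $b$ and a $\lambda$-bit mask $\mu$ that marks them in the original window.

To descend one level, we update $b$ by an ordinary digit count. We update $\mu$ by a table lookup on $\mu$, the next digit of $c$, and the $\lambda$ stored digits starting at the old index $b$. Thus Line 4 takes $O(g)$ time.

**Composing windows.** Let $\mathrm{ones}(\mu,z)$ be the number of ones among the first $z$ bits of $\mu$. After $g$ levels,
$$r_{t+g}=b+\mathrm{ones}(\mu,\ r_t-a_t).$$
For $0\le z\le\lambda$, define $\varphi_t(z)$ to be $b+\mathrm{ones}(\mu,z)-a_{t+g}$, clamped to $[0,\lambda]$. The true offset is in this interval, so
$$\varphi_t(r_t-a_t)=r_{t+g}-a_{t+g}.$$

Each $\varphi_t$ maps $\{0,\dots,\lambda\}$ to itself, and its successive differences are 0 or 1. Such maps are closed under composition, and each is described by $\lambda+O(\log\lambda)$ bits. One table produces $\varphi_t$ from $\mu$ and the value $b-a_{t+g}$ clamped to $[-\lambda,\lambda]$. Another table composes two maps. Applying the prefix compositions to the initial offset 0 gives the exact $r_t$ at every checkpoint (Line 6).

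Line 8 is an ordinary traversal between checkpoints. At each node $v_u$ it also counts the entries among the first $r_u$ whose digit is smaller than the next digit of $c$. The prefix sums of these counts are the remaining outputs.

We now analyze the cost. A predecessor structure has $\lceil n/\lambda\rceil$ keys of at most $\log n+\log\sigma+O(1)$ bits. A search therefore takes time
$$O\left(\log\left(2+\frac{\log\sigma+\log\lambda}{\log w}\right)\right)=O(\log h).$$
Each of the $\lceil h/g\rceil$ checkpoints needs $O(g)$ sequential time. The prefix sums need $O(h)$ work and $O(\log h)$ depth.

**Space usage.** Each predecessor structure occupies $O(n/\lambda)$ words, which is $O(n\log\Delta)$ bits, and there are at most $h/g$ of them. Every table is indexed by at most $\frac12\log n+O(\log\log n)$ bits, so the tables are negligible. This proves our first result.

**Theorem 4.1.** *With $O(n\log\sigma/\log h)$ bits added to a multiary wavelet tree of height $h\ge2$, pathWT answers $\mathsf{rank}$ and $\mathsf{count}$ in $O(h)$ work and $O(\log h)$ depth.*

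### 4.2 Finding an unknown path

Our second algorithm, *bracketWT*, answers $\mathsf{quantile}(i,j,k)$. We replace the symbols by their ranks, breaking ties by position, and keep an array that translates ranks back. After padding, $S$ is a permutation of $[0,n)$ and $n$ is a power of two. We regard $S$ as the set of points $(x,S[x])$, and write $|R|$ for the number of points in a rectangle $R$.

Define the *scales*
$$\ell_0=n,\qquad \ell_{t+1}=\lceil\ell_t^{7/8}\rceil,\qquad e_t=\lceil\ell_t^{3/4}\rceil .$$
Let $\tau=O(\log\log n)$ be the first index with $\ell_\tau\le\log^{16}n$. For $t<\tau$ we have
$$\ell_{t+1}\ge\tfrac12e_t\log^2n. \tag{1}$$

For $t<\tau$, we use two primitives on a rectangle $R=I\times[y_1,y_2)$ with $|R|\le\ell_t$.

- $\mathsf{refine}_t(R)$ returns a number $\mathrm{est}_t(R)$ and at most eight rectangles $R'$. Each has at most $e_t$ points, and $|R|=\mathrm{est}_t(R)+\sum|R'|$.
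- $\mathsf{locate}_t(R,\rho)$, for $0\le\rho\le|R|$, returns $y\in[y_1,y_2]$ such that $|I\times[y_1,y)|$ is within $10e_t$ of $\rho$.

Section 6 implements both in $O(1)$ depth and $O(\log^{1/4}n)$ work, with $o(n)$ words over all scales.

Let $I=[i,j)$. Stage $t$ starts with a rectangle $R_t=I\times[lo_t,hi_t)$ that contains the answer and has at most $\ell_t$ points. The answer has rank
$$k_t=k-\mathsf{count}(i,j,lo_t)$$
in $R_t$. Computing $k_t$ exactly at every stage would give depth $O((\log\log n)^2)$. We instead group the stages into $O(1)$ *phases* of at most $U=\lfloor(\log\log n)/12\rfloor$ stages, and compute an exact count only at the start of a phase.

Within a phase, let $Q_u=I\times[lo_u,lo_{u+1})$ be the part that stage $u$ discards from below. For a later stage $t$ of the phase, refine $Q_u$ at scale $u$, refine the resulting rectangles at scale $u+1$, and continue through scale $t$. These calls are valid because $Q_u\subseteq R_u$ and because of (1). Let $C(u,t)$ be the sum of all numbers returned. Then
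$$0\le|Q_u|-C(u,t)\le8^{t-u+1}e_t. \tag{2}$$

```
procedure bracketWT(i, j, k)
1  lo_0 = 0,  hi_0 = n
2  for t = 0 to τ−1
3      if U divides t:  t0 = t,  κ = k − count(i, j, lo_t)
4      k' = κ − Σ_{t0 ≤ u < t} C(u,t),   δ = (⌈log n⌉ + 11)·e_t
5      lo_{t+1} = if k'−δ ≥ 0          then locate_t(R_t, k'−δ) else lo_t
6      hi_{t+1} = if k'+δ ≤ est_t(R_t) then locate_t(R_t, k'+δ) else hi_t
7      start computing C(t,t') for all later stages t' of this phase
8  find the answer in R_τ
```
*Figure 2: bracketWT. The computations started on Line 7 run concurrently with later stages.*

**Correctness of a stage.** Since $8^U\le\log^{1/4}n$, summing (2) gives $|k'-k_t|\le e_t\log n$. Write $F(y)=|I\times[lo_t,y)|$.

If Line 5 calls $\mathsf{locate}$, its argument lies in $[0,k_t]$, and $F(lo_{t+1})\le k'-\delta+10e_t\le k_t$. If Line 6 calls $\mathsf{locate}$, its argument lies in $[0,|R_t|]$, and $F(hi_{t+1})\ge k'+\delta-10e_t>k_t$. An unchanged endpoint is also valid. Hence $R_{t+1}$ contains the answer.

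In both cases of Line 5, $F(lo_{t+1})\ge k'-\delta-10e_t$. In both cases of Line 6, $F(hi_{t+1})\le k'+\delta+10e_t$, where the second case uses $|R_t|\le\mathrm{est}_t(R_t)+8e_t$. By (1),
$$|R_{t+1}|\le2\delta+20e_t\le\ell_{t+1}.$$

**Cost of a phase.** Number the stages of the phase from 0, and measure time from the completion of its exact count. The refinement tree for $C(u,t)$ has bounded degree and $t-u+1$ levels. So for a constant $c_1$, its value is ready $c_1(t-u)$ steps after stage $u$ ends.

For each $t$, a separate processor adds the terms of Line 4 in increasing order of $u$, as they become ready. By increasing $c_1$, we can include the at most $t-u$ additions that depend on $C(u,t)$ in the same bound. Let $c_2$ bound the time for the rest of a stage, and set $\gamma=c_1+c_2$.

We claim that stage $t$ ends by time $\gamma(t+1)$. This holds for $t=0$. By induction, stage $t>0$ ends by time
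$$c_2+\max_{u<t}\bigl(\gamma(u+1)+c_1(t-u)\bigr)=c_2+\gamma t+c_1=\gamma(t+1).$$
The stages of a phase therefore have total depth $O(U)$. Their work is $O(U^2\,8^U\log^{1/4}n)=o(\log n/\log\log n)$. The exact count adds $O(\log n/\log\log n)$ work and $O(\log\log n)$ depth by Theorem 4.1.

**The last step.** On Line 8, we run pathWT with positions $i$ and $j$ and symbols $lo_\tau$ and $hi_\tau-1$. For every node on the two paths, this gives the interval of entries that come from $I$ and the number of points of $I$ below the node. We can thus test every such node for containing the answer, and take the deepest one that does.

If that node is a leaf, we are done. Otherwise a binary search on the digit finds the child containing the answer, and the rank of the answer in the child's interval, in $O(\log\Delta)$ time. This child is on neither path, so its alphabet range lies inside $[lo_\tau,hi_\tau)$. Its interval therefore has at most $L=\lceil\log^{16}n\rceil$ entries. If the child is a leaf, we are again done.

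To select in so short an interval, we cover each level with chunks of $2L$ entries that start at multiples of $L$. In each chunk, we replace the symbols by their ranks within the chunk. We store a binary wavelet tree on these ranks, together with the inverse permutation. One descent [12] identifies the required entry in $O(\log L)=O(\log\log n)$ time, and ball inheritance returns its symbol.

The chunks occupy $O(nh\log L)=O(n\log n)$ bits in total. All components other than ball inheritance thus fit in $O(n)$ words. This gives our second result.

**Theorem 4.2.** *Using $O(n\log\log n)$ words, bracketWT answers $\mathsf{quantile}$ in $O(\log n/\log\log n)$ work and $O(\log\log n)$ depth.*

## 5 Lower Bound

**Model.** The sequence is encoded by an arbitrary function into $s\ge n$ read-only cells of $w\ge\log n$ bits. Smaller structures are padded to $n$ cells. There are $p$ processors, all of which know the query, and a shared scratch memory that is initially zero.

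In one step, each processor reads one cell, performs unlimited local computation, and may write one scratch cell. When several processors write to a cell, one of their values is stored. This covers the common, arbitrary and priority rules. After $T$ steps the first processor reports the answer. The query algorithm may toss coins and err with probability $1/3$.

**Short lists of sequential algorithms.** A *$d$-probe tree* is a deterministic sequential procedure that adaptively reads at most $d$ read-only cells and returns a value.

**Lemma 5.1.** *Fix a query, the coins and the rule for write conflicts. Let $d=2^T$. There is a list of at most $K=(p+1)^d$ $d$-probe trees such that, on every sequence, at least one of them returns the output of the parallel algorithm.*

*Proof.* We let a processor's state include its identity and the value it has just written. We construct a family $\mathcal T_t$ of $2^t$-probe trees such that, on every sequence, every state reached by time $t$ is returned by some tree of the family. The family $\mathcal T_0$ returns the $p$ initial states.

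A read returns a read-only cell, a scratch cell that has never been written, or a value determined by an earlier state of some processor. We form $\mathcal T_{t+1}$ from $\mathcal T_t$ by adding two kinds of trees.

For each $D\in\mathcal T_t$, we add a tree that runs $D$ and simulates the next step. It makes the read if the cell is read-only, and uses zero otherwise. For each pair $D,D'\in\mathcal T_t$, we add a tree that runs both. It simulates the next step from the state returned by $D$, taking the value read to be the value written in the state returned by $D'$.

These cases cover all reads, and $|\mathcal T_{t+1}|+1\le(|\mathcal T_t|+1)^2$. $\square$

The trees cannot tell which of them is correct. We therefore use instances whose answers are too unpredictable to appear in a short list. Suppose that every query has a list of $K$ trees with $d\ge1$ probes each, and set
$$M=64K^2,\qquad B=\lceil2^{31}w^2Ms/n\rceil,\qquad H=\left\lfloor\frac{\log\sigma}{\log B}\right\rfloor-2 .$$
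We will prove that $H\le32d$, so we may assume $H\ge d$.

**The instances.** Let $N=B^H$. The butterfly has levels $0,\dots,H$, each with node set $[B]^H$. The unique path from source $a$ to sink $b$ visits $(b_1,\dots,b_t,a_{t+1},\dots,a_H)$ on level $t$. Give each edge $e$ a weight $x_e\in[0,M)$. Let $y(a,b)$ be the weight of the path from $a$ to $b$, which is less than $\Lambda=HM$.

An edge lies on this path exactly when $a$ has a certain suffix and $b$ has a certain prefix. Number the sources in lexicographic order of their reversed strings, and the sinks in lexicographic order. Each edge then corresponds to a rectangle $[\alpha,\alpha')\times[\beta,\beta')$ of pairs $(a,b)$.

Make $M-1$ copies of each corner of this rectangle. At $(\alpha,\beta)$ and $(\alpha',\beta')$, turn on $x_e$ copies. At the other two corners, turn on $M-1-x_e$ copies. By inclusion–exclusion, the number of copies turned on in $[0,a]\times[0,b]$, over all edges, is
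$$\nu(a,b)+y(a,b),$$
where $\nu(a,b)$ does not depend on the weights.

We turn this into a block of the sequence. The block starts with the symbols $(\Lambda+1)\beta+z$ for all $0\le\beta<N$ and $1\le z\le\Lambda$. It continues with one symbol for each corner copy, in order of the first coordinate. A copy with second coordinate $\beta$ contributes $(\Lambda+1)\beta$ if it is on, and $(\Lambda+1)N$ if it is off.

Consider the prefix of the block that ends with the last copy whose first coordinate is at most $a$. Its endpoints do not depend on the weights. It contains exactly
$$\Lambda b+\nu(a,b)+y(a,b)$$
symbols that are at most $(\Lambda+1)b$. Its quantile of rank $\Lambda b+\nu(a,b)+\Lambda-1$ is therefore
$$(\Lambda+1)b+\Lambda-y(a,b).$$
Thus one fixed query of either type determines $y(a,b)$.

The length of the block and the size of its alphabet are at most $5HMNB\le B^{H+2}\le\sigma$. We concatenate $\lfloor n/B^{H+2}\rfloor$ blocks, each with its own butterfly, and pad with zeros. The total number of sources is then $q\ge n/(2B^2)$. Put $m=qH$, and choose all weights $x$ independently and uniformly.

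**Batches of queries.** The edges between consecutive levels form disjoint copies of $K_{B,B}$. A *routing* $u$ chooses a perfect matching in every copy. It consists of $q$ vertex-disjoint paths, one from each source, and it chooses one outgoing edge at each of the $m$ nodes that are not sinks. Let $Y(u,x)\in\mathbb Z_M^q$ list the weights of these paths modulo $M$.

Choose $u$ uniformly, and run the $q$ corresponding queries with independent coins. Some fixed choice of coins makes all answers correct with probability at least $(2/3)^q$ over $u$ and $x$. There are $K^q$ ways to choose a list index for each source. One of them gives a guess $G(u,x)\in\mathbb Z_M^q$, computed from $u$ with at most $qd$ probes, such that
$$\Pr[G=Y]\ge\left(\frac{2}{3K}\right)^q. \tag{3}$$

Let $\omega$ be a primitive complex $M$-th root of unity. The next lemma shows that a short message about $x$ reveals almost nothing about $Y$.

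**Lemma 5.2.** *Let $\theta\in\mathbb Z_M^q$ have at least $q/2$ nonzero entries. Let $\mu(x)$ take at most $2^{mw}$ values, and let $|\psi|\le1$. Then*
$$\left|\mathbb E_{u,x}\ \omega^{\langle\theta,Y(u,x)\rangle}\,\psi(u,\mu(x))\right|\le B^{-m/8}.$$

*Proof.* Put $r=2w$. For each value $\mu$, let $f_\mu(x)=\mathbb E_u\,\omega^{\langle\theta,Y(u,x)\rangle}\psi(u,\mu)$. By Jensen's inequality, the $r$-th power of the left side is at most $\sum_\mu\mathbb E_x|f_\mu(x)|^r$.

Expand $|f_\mu|^r$ as an average over $r$ independent routings. Call a path *active* if the entry of $\theta$ at its source is nonzero. If an edge on an active path of one routing is used by no other routing, then averaging over that edge's weight gives zero.

Active paths make at least $rm/2$ uses of edges in total. If each of these uses shares its edge with another routing, then at least $rm/4$ of the $rm$ choices of outgoing edges repeat a choice made by an earlier routing. Hence $\mathbb E_x|f_\mu|^r$ is at most the probability of this many repetitions.

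Suppose first that all outgoing edges were chosen independently. Each choice would be a repetition with conditional probability at most $r/B$. The event would then have probability at most $2^{rm}(r/B)^{rm/4}$.

A uniform routing is such an independent choice conditioned on an event of probability $(B!/B^B)^{m/B}\ge3^{-m}$. The true probability is therefore at most $6^{rm}(r/B)^{rm/4}$. Summing over $\mu$ and taking the $r$-th root gives at most $12^m(r/B)^{m/4}$. This is at most $B^{-m/8}$ because $B\ge(12^4r)^2$. $\square$

**Completing the argument.** For uniform $\theta\in\mathbb Z_M^q$,
$$\Pr[G=Y]=\mathbb E_\theta\,\mathbb E_{u,x}\ \omega^{\langle\theta,Y-G\rangle}.$$
The vectors $\theta$ with fewer than $q/2$ nonzero entries contribute at most $2^qM^{-q/2}=(4K)^{-q}$.

Fix any other $\theta$. For a set $C$ of at most $qd$ cells, let $\psi_C$ equal $\omega^{-\langle\theta,G\rangle}$ if the computation of $G$ reads exactly the cells of $C$, and zero otherwise. This function depends only on $u$ and the contents of $C$, since we can simulate the trees and stop if one of them leaves $C$. The contents take at most $2^{qdw}\le2^{mw}$ values, so Lemma 5.2 applies to $\psi_C$.

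Since $qd\le m\le s$, the number of sets $C$ is at most $(3s/q)^{qd}\le B^{3qd}$. Summing over them gives
$$\Pr[G=Y]\le(4K)^{-q}+B^{3qd-qH/8}.$$
The right side of (3) is at least $2(4K)^{-q}$, and $4K\le B$. It follows that $B^{3qd-qH/8}\ge B^{-q}$, and so $H\le8(3d+1)\le32d$. By the definitions of $H$ and $B$,
$$\log\sigma=O\bigl(d\,(\log K+\log(ws/n))\bigr). \tag{4}$$

We substitute $d=2^T$ and $K=(p+1)^d$ from Lemma 5.1 to obtain the lower bound.

**Theorem 5.3.** *In the model above, any structure for $\mathsf{count}$ or for $\mathsf{quantile}$ requires*
$$T\ \ge\ \frac12\log\frac{\log\sigma}{\log(pws/n)}-O(1).$$

One tree can also simulate the entire algorithm with $d=pT$ probes. Taking $K=1$ in (4) gives $pT=\Omega(\log\sigma/\log(ws/n))$, which recovers the known sequential bound. Combining these two bounds with Theorems 4.1 and 4.2 determines the optimal times.

**Corollary 5.4.** *Consider structures of $n\log^{O(1)}n$ words with $w=\Theta(\log n)$, with either exclusive or concurrent writes.*

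1. *For $h\ge2$ and $p\le\log^{O(1)}n$, the optimal time for $\mathsf{count}$ is $\Theta(h/p+\log h)$.*
2. *For $\sigma=n^{\Omega(1)}$ and $p\le2^{\log^{1-\epsilon}n}$, where $\epsilon>0$ is constant, the optimal time for both $\mathsf{count}$ and $\mathsf{quantile}$ is $\Theta(\log n/(p\log\log n)+\log\log n)$.*

## 6 Constant-Depth Primitives on Rectangles

We now implement the primitives used in Section 4.2. Fix a scale $t<\tau$, and write $\ell=\ell_t$ and $e=e_t<\ell$. All searches in this section are parallel predecessor searches. Rectangles with an empty side are trivial, and we ignore them.

**Covering a rectangle.** The *pivot* of $[x_1,x_2)$ is the integer $a\in[x_1+1,x_2]$ that is divisible by the largest power of two. If that power is $2^v$, the *reach* of $a$ is $[a-2^v,a+2^v)$. An interval lies within the reach of its pivot. Each coordinate lies in $O(\log n)$ reaches, at most one for each $v$.

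Let $R=[x_1,x_2)\times[y_1,y_2)$ have pivots $a$ and $b$. The line $y=b$ cuts $R$ into a lower and an upper *half*. We describe the structure for upper halves, and the other is symmetric.

For every pair $(a,b)$, sweep the points with $y\ge b$ in the product of the two reaches, in increasing order of $y$. Among the swept points, keep the $\ell$ with the largest $x<a$ and the $\ell$ with the smallest $x\ge a$. Call a point an *arrival* if it is kept at the moment it is swept. Divide the arrivals into consecutive batches of $\ell$.

A *cluster* consists of a batch and the points that were kept just before it. A cluster has at most $3\ell$ points. The clusters of a sweep have total size at most three times the number of swept points. Over all pairs $(a,b)$, the total size is therefore $O(n\log^2n)$.

Suppose that $|R|\le\ell$. When all points below $y_2$ have been swept, the points of the upper half are the nearest swept points on each side of $a$, so they are all kept. They therefore belong to the cluster of the last batch that starts below $y_2$. If there is no such batch, the half is empty. One predecessor search on the triples ($a$, $b$, start of batch) finds the cluster.

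We omit clusters with at most $e$ points. Such a cluster is the only one in its sweep, because a full batch and every cluster after it have at least $\ell$ points. If the search finds no cluster, the half thus has at most $e$ points.

**Tables.** We do not store the points of a cluster. For a cluster of $c>e$ points, we cut $[0,n)^2$ into $\lceil c/e\rceil$ columns and $\lceil c/e\rceil$ rows, each containing at most $e$ points of the cluster. We store the following.

- Predecessor structures on the grid lines.
- For each grid vertex, the number of cluster points below it and to its left.
- For each pair of vertical lines, the $y$-coordinates of ranks $0,e,2e,\dots$ among the cluster points between the lines, followed by $n$.

This takes $O((c/e)^3\log n)=O(c\,\ell^{-1/4}\log n)$ words. Since $\ell>\log^{16}n$, one scale takes $O(n/\log n)$ words, and all scales take $o(n)$ words.

**Refining.** A half with no cluster is returned unchanged, with estimate 0. So is a half that lies within one row or column of its cluster. Otherwise we count the points of its largest grid-aligned subrectangle from the table. This count is exact because every point of the half belongs to the cluster. The rest of the half consists of at most four rectangles, each within one row or column, and so each has at most $e$ points. Applying this to both halves implements $\mathsf{refine}$.

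**Locating.** First consider one half $Q=I\times[y',y'')$ and a target $\rho\ge0$. We find $y\in[y',y'']$ such that $|I\times[y',y)|$ is within $6e$ of $\min(\rho,|Q|)$. If there is no cluster, or if $I$ contains no full column, then $|Q|\le2e$ and we return $y'$.

Otherwise, let $A(y)$ be the number of cluster points below $y$ in the full columns inside $I$. For every $y\in[y',y'']$,
$$0\le|I\times[y',y)|-\bigl(A(y)-A(y')\bigr)\le2e. \tag{5}$$
The grid gives a number $A'$ within $e$ of $A(y')$. One access to the list of ranks then gives a coordinate whose $A$-value is within $e$ of $\min(A'+\rho,A(n))$. Let $y$ be this coordinate clamped to $[y',y'']$.

Since $A$ is monotone and clamping does not increase distances, $A(y)-A(y')$ is within $2e$ of $\min(\rho,A(y'')-A(y'))$. Applying (5) at $y$ and at $y''$ gives the error bound $6e$.

For the whole rectangle, let $c'$ be the estimate that refinement gives for the lower half. It is too small by at most $4e$. If $\rho\le c'$, we search the lower half with target $\rho$. Otherwise we search the upper half with target $\rho-c'$. The total error is at most $10e$.

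Each primitive makes a constant number of searches and table accesses, which proves the following.

**Lemma 6.1.** *Using $o(n)$ words over all scales, $\mathsf{refine}$ and $\mathsf{locate}$ take $O(1)$ depth and $O(\log^{1/4}n)$ work.*

## 7 Extensions

A *range successor* query asks for the smallest symbol at least $c$ in $S[i..j)$. If it exists, it equals $\mathsf{quantile}(i,j,\mathsf{count}(i,j,c))$. Selecting the point of a given rank in a rectangle similarly takes a constant number of counts and one quantile. Both queries inherit the bounds of Theorem 4.2.

For quantiles in *linear space*, we substitute the second ball inheritance structure of Section 2. For any constant $0<\epsilon<1$, this gives $O(n)$ words, $O(\log n/\log\log n)$ work and $O(\log^\epsilon n)$ depth. We do not know whether linear space and $O(\log\log n)$ depth can be achieved together with polylogarithmic work.

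Finally, one can count only *rounds of memory accesses*. In each round a query reads a set of cells whose addresses depend on the query and on earlier rounds. This measures the number of successive memory latencies that the query must wait for.

On every level, sample every $\lceil\log^4n\rceil$-th key and store the samples in the parallel predecessor structure. This adds $o(n)$ bits per level. Given $i$ and $c$, search all levels at once and read the offsets of the nodes on the path. As in Section 4.1, a constant number of rounds confines every $r_t$ to a window of $O(\log^4n)$ positions. In a constant number of further rounds, evaluate the digit counts for every position of every window. The ordinary traversal can then be completed without reading another cell.

**Theorem 7.1.** *With $o(n\log\sigma)$ bits added to the multiary wavelet tree, $\mathsf{rank}$ and $\mathsf{count}$ can be answered by reading $\log^{O(1)}n$ cells in $O(1)$ rounds.*

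For counting, the depth required by Theorem 5.3 is therefore the cost of combining the cells that were read, since a constant number of rounds suffices to find them.
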